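\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,natbib}

\newcommand{\Proba}{\mathrm{pr}}
\newcommand{\KL}{\mathbf{KL}}
\newcommand{\pen}{\mathbf{pen}}
\newcommand{\crit}{\mathbf{crit}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Clustering Different-sized Categorical Data Vectors without Estimating their Distributions: Oracle Inequalities and Minimax Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $L$ independent samples of arbitrary sizes, $n$ draws in all, from arbitrary distributions on $B$ categories. We look for a partition of the samples into $K$ clusters with small Hellinger inertia. Penalized likelihood bounds for this problem contain an assignment cost $A=L\log(2K)$ and a dimension $D=KB$. We show that the partition can cost much less than the dimension. With no assumption on the distributions, an exhaustive search based on pairwise tests has a risk of order at most
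\[
\beta+(D\beta)^{1/2}+A+D^{1/2}\{\min(n,D)A\}^{1/4},
\]
where $\beta$ is the smallest possible inertia. The same tests select the number of clusters. For comparable sizes, $L\gtrsim K$ and $B\gtrsim\log K$, we prove that this bound, capped at $n$, is minimax up to a factor $(\log D)^{1/2}$, and up to $(\log 2K)^{1/4}$ when $\beta=0$. Under the same conditions, when a known bound $\beta$ exceeds the noise level by a power of $B$, the minimax risk has the exact order $\min\{n,\beta+(D\beta/\log B)^{1/2}\}$. Finally, for $\min(n,B)\gg L$, maximum likelihood can lose $\min(n,B)$ on a correctly specified two-cluster model.
\end{abstract}

\section{Introduction}
\subsection{Motivation}

This study concerns the clustering of $L$ independent vectors $X_1,\ldots,X_L$, where $X_l$ consists of $n_l$ independent draws from an unknown distribution $s_l$ on $B$ categories. One may think of $X_l$ as a document and of the categories as the words of a dictionary. \citet{DerLeP2017} fit a multinomial mixture to such data, assign the vectors by maximum a posteriori, and select the number $K$ of components by penalization. Their oracle inequality does not require the data to follow a mixture. With $n=\sum_ln_l$, its remainder has the form $L\log K+KB\log n$, to be compared with $n$. Penalties proportional to the dimension also govern the related results of \citet{BonTou2013}.

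For text, the dimension is the obstacle. The inequality is informative only if the corpus contains many more than $KB$ words, and the usual remedy is to discard most of the dictionary \citep{RigCapYvo2007}. \citet{DerLeP2017} keep $300$ words out of $11463$. Their loss, however, adds two errors: that of the partition, and that of the estimated distribution of each cluster. Only the second obviously involves $KB$ parameters, while the first is the purpose of clustering. We therefore ask how well the partition alone can be estimated, in the same assumption-free framework, and whether likelihood achieves this accuracy.

Earlier work suggests that a gain is possible. For separated Gaussian mixtures, the dimension enters the clustering threshold through a square root \citep{EveGirVer2024}. For categorical data, one can test whether the $s_l$ are all equal with fewer draws than categories \citep{LevRonRub2013,DiaKan2016,CaiKeTur2023}. \citet{SeySenTom2025} show that, up to logarithmic factors, detecting a mutual information $\varepsilon$ in an $L\times B$ table with $L\le B$ takes $\min(B^{3/4}L^{1/4}/\varepsilon,B^{2/3}L^{1/3}/\varepsilon^{4/3})$ draws. These are decision problems and return no partition. The closest work is that of \citet{KumPotSca2025}, who recover a partition exactly and obtain the scale $B^{2/3}L^{1/3}$. They assume a bounded number of groups, identical distributions inside each group and a separation in total variation, and they sample adaptively. \citet{KumPotSca2026} treat non-adaptive sampling for two groups. In our framework the sizes are imposed, $K$ may be large, and the $s_l$ may all be different, with no separation and no balance between clusters.

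\subsection{Results}

We measure a partition by its inertia, that is, the $K$-means objective of the unknown points $\sqrt{s_l}$ with weights $n_l$. Our main result, Theorem~\ref{thmSingle}, is a non-asymptotic oracle inequality for this loss that holds for all sizes and all distributions. Write $A=L\log(2K)$ and $D=KB$. If the $s_l$ take at most $K$ values, the risk is of order at most
\[
A+D^{3/4}A^{1/4}\quad\text{if } n\ge D,\qquad\qquad A+D^{1/2}(nA)^{1/4}\quad\text{if } n\le D .
\]
It is negligible compared with $n$ as soon as $n\gg A+D^{2/3}A^{1/3}$, so the dictionary may be much larger than the corpus. In general, if the best partition has inertia $\beta$, the bound increases by $\beta+(D\beta)^{1/2}$, and a tuning parameter improves the last term by a logarithmic factor. Theorem~\ref{thmSelection} selects $K$ from the data.

Theorem~\ref{thmLower} shows that every term is needed, up to logarithmic factors, when the sizes are comparable, $L\gtrsim K$ and $B\gtrsim\log K$. The bounds match up to constants for bounded $K$ and $\beta=0$. They also match for every $K$ when a known bound $\beta$ exceeds the noise level by a power of $B$. In the first case the exponents are those of \citet{SeySenTom2025} for merely detecting a dependence.

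Theorem~\ref{thmMLE} shows that the dimension term in the likelihood bounds does not come from their proofs. With two exact clusters and $n\ge B\gg L$, maximum likelihood can miss the optimal rate by a factor $(B/L)^{1/4}$. For $B^{2/3}L^{1/3}\ll n\le B$ it can be inconsistent, while our estimator is consistent.

The main tool is a test between two arbitrary partitions. It combines up to $K^2$ dependent comparisons between clusters of unequal sizes, and yet its variance term is only $\min(n,KB)$. We obtain this from the inequality of \citet{Fin1992}, applied word by word.

\section{Model Selection Criterion}

\subsection{Framework and notations}

The variables $X_l^i$, $1\le l\le L$, $1\le i\le n_l$, are independent and $X_l^i$ has density $s_l$ on $\{1,\ldots,B\}$. We call them the words of vector $l$. The sizes $n_l\ge1$ are fixed. We write $h^2(f,g)=\|\sqrt f-\sqrt g\|^2$, where $\|\cdot\|$ is the Euclidean norm. Let $\cZ_K$ be the set of partitions of $\{1,\ldots,L\}$ into at most $K$ non-empty clusters, and let $|z|$ be the number of clusters of $z$. The \emph{inertia} of a partition and the \emph{bias} of the model $\cZ_K$ are
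\[
R(z)=\sum_{S\in z}\ \min_{g\in\mathbb R^B}\sum_{l\in S}n_l\|\sqrt{s_l}-g\|^2,\qquad \beta_K=\min_{z\in\cZ_K}R(z).
\]
The minimizing $g$ is called the centre of $S$. Taking $g=0$ shows that $R(z)\le n$, and consistency means $R/n\to0$.

Since $h^2\le\KL$, we have $R(z)\le\sum_{S\in z}\sum_{l\in S}n_l\KL(s_l,f_S)$ for any densities $f_S$. Thus $R/n$ is at most the loss of \citet{DerLeP2017}, and $\beta_K/n$ is at most their bias term. The inertia also controls classification errors. Suppose that distinct values of the $s_l$ satisfy $h^2\ge\delta$, and label each cluster by the value whose square root is nearest to its centre. Then the mislabelled vectors contain at most $4R(z)/\delta$ words.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and
\begin{gather*}
A_K=L\log(2K),\qquad D_K=KB,\qquad V_K=\min(n,D_K),\\
t_K=A_K+(V_KA_K)^{1/2},\qquad \psi_K=A_K+D_K^{1/2}(V_KA_K)^{1/4}.
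\end{gather*}
The quantity $t_K$ will be the noise level of our tests. We drop the index $K$ of $A$, $D$, $V$, $t$ and $\psi$ when it is fixed.

\subsection{Estimation by pairwise comparisons}\label{secEstimator}

We first split the data at random. Independently for each $l$, draw $P_l$ from the Poisson distribution of mean $n_l/2$ conditioned to be at most $n_l$, and keep the first $P_l$ words of $X_l$. Give each kept word an independent uniform colour in $\{0,1,2\}$ and an independent uniform mark in $[0,1)$. Put $\nu_l=n_l/6$ and $\nu_S=\sum_{l\in S}\nu_l$. Let $Z_S\in\mathbb N^B$ count the words of colour $0$ in the vectors of $S$.

Fix a parameter $\tau\ge1$, by default $\tau=1$. For integers $y,y',j\ge0$, set $\varphi(0,0)=0$ and otherwise
\[
\varphi(y,y')=\frac{y-y'}{y+y'}\,\{1-g(y+y')\},\qquad g(j)=\frac{(-\tau)^j\,j!}{(2j+1)!}.
\]
Two non-empty sets $S,S'$, possibly overlapping, are compared on subsamples of a common size. Let
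\[
M=\min(\nu_S,\nu_{S'}),\qquad q=\lfloor\nu_S/M\rfloor,\qquad q'=\lfloor\nu_{S'}/M\rfloor .
\]
For $r\le q$, let $Y_r\in\mathbb N^B$ count the words of colour $1$ in $S$ with mark in $[(r-1)M/\nu_S,rM/\nu_S)$. For $r'\le q'$, let $Y'_{r'}$ count the words of colour $2$ in $S'$ with mark in $[(r'-1)M/\nu_{S'},r'M/\nu_{S'})$. The score
\[
w_{SS'}(b)=\frac1{qq'}\sum_{r=1}^q\sum_{r'=1}^{q'}\varphi\bigl(Y_r(b),Y'_{r'}(b)\bigr)
\]
indicates whether word $b$ is more typical of $S$ or of $S'$. For two partitions $z,z'$, we use colour $0$ to ask whether each $S\cap S'$ resembles $S$ more than $S'$:
\begin{gather*}
T_0(z,z')=\sum_{S\in z}\sum_{S'\in z'}\Bigl\langle w_{SS'},\ Z_{S\cap S'}-\frac{\nu_{S\cap S'}}2\Bigl(\frac{Z_S}{\nu_S}+\frac{Z_{S'}}{\nu_{S'}}\Bigr)\Bigr\rangle,\\
T(z,z')=\tfrac12\{T_0(z,z')-T_0(z',z)\}.
\end{gather*}
Large values of $T(z,z')$ favour $z$. Our estimator $\widehat z_K$ is any minimizer over $\cZ_K$ of
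\[
\crit_K(z)=\max_{z'\in\cZ_K}T(z',z).
\]

Minimizing the worst outcome of antisymmetric tests is the principle of $\rho$-estimation \citep{BarBirSar2017}. The comparison of three samples is in the spirit of \citet{GerPol2024}, and the division by $y+y'$ comes from closeness testing \citep{ChaDiaValVal2014}. The alternating correction $g$ amplifies rare words, much like the smoothed Good--Toulmin estimator of \citet{OrlSurWu2016}.

\subsection{Single model risk bound}

Expectations are taken over the data and the randomization.

\begin{theorem}\label{thmSingle}
For all $L$, $B$, $K$, all sizes $n_l$, all densities $s_l$ and all $\tau\ge1$,
\[
E[R(\widehat z_K)]\le C\Bigl\{u+\Bigl(\frac{D_K\,u}{\tau}\Bigr)^{1/2}\Bigr\},\qquad\text{where } u=\beta_K+e^{2\tau}t_K .
\]
\end{theorem}

Three choices of $\tau$ are of interest.

\begin{corollary}\label{corSingle}
\begin{enumerate}
\item[(i)] With $\tau=1$,
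\[
E[R(\widehat z_K)]\le C\{\beta_K+(D_K\beta_K)^{1/2}+\psi_K\}.
\]
\item[(ii)] If $\beta_K\le\beta$ and $\tau=\frac12\log(e^2+\beta/t_K)$,
\[
E[R(\widehat z_K)]\le C\Bigl\{\beta+\Bigl(\frac{D_K\beta}{\log(2+\beta/t_K)}\Bigr)^{1/2}+\psi_K\Bigr\}.
\]
\item[(iii)] With $\tau=1+\frac18\log(1+D_K/A_K)$,
\[
E[R(\widehat z_K)]\le C\Bigl\{\beta_K+A_K+\frac{D_K}{\log(2+D_K/A_K)}\Bigr\}.
\]
\end{enumerate}
\end{corollary}

Statements (i) and (iii) need no knowledge of the $s_l$. Statement (iii) has the usual shape of an oracle inequality, linear in the bias, but the dimension is divided by a logarithm instead of being multiplied by one. Statement (i) gains a power of $D_K/A_K$ when the bias is small.

\subsection{Model selection theorem}

The inertia decreases when clusters are split, so a selection rule must control both the inertia and the number of clusters. As in the one-sided inference of \citet{Don1988}, we take the simplest partition that the data do not reject. Let $\tau=1$ and $\pen(K)=\kappa t_K$. Call a partition $z$ \emph{acceptable} if
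\[
T(z',z)\le\pen\bigl(\max(|z|,|z'|)\bigr)\quad\text{for every partition } z'.
\]
Let $\widehat z$ be an acceptable partition with the fewest clusters, or the partition into singletons if none is acceptable. Put $\widehat K=|\widehat z|$.

\begin{theorem}\label{thmSelection}
There is an absolute constant $\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$, all sizes and all densities. For every $K\le L$ such that $\beta_K\le t_K$, with probability at least $1-2^{-L}$,
\[
\widehat K\le K\qquad\text{and}\qquad R(\widehat z)\le C\kappa\,\psi_K .
\]
If moreover $\beta_{K-1}>C\kappa\psi_K$, then $\widehat K=K$ on the same event.
\end{theorem}

Since $\beta_L=0$, the condition on $K$ is always met by some $K$. The best choice is the first one at which the bias falls below the noise level. If the $s_l$ take $K$ values, nothing is lost in the rate by not knowing $K$. Note that the penalty grows at most like the square root of the size of the dictionary.

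\section{Optimality of the Risk Bounds}

\subsection{Minimax lower bound}

For fixed sizes and $\beta\ge0$, define
\[
\mathcal R_K(\beta)=\inf_{\widetilde z}\ \sup_{(s_l):\,\beta_K\le\beta}E[R(\widetilde z)],
\]
where the infimum runs over all randomized estimators with values in $\cZ_K$.

\begin{theorem}\label{thmLower}
There are absolute constants $c,C_0>0$ such that, if $K\ge2$, $L\ge C_0K$, $B\ge C_0\log K$ and $\max_ln_l\le\rho\min_ln_l$, then for every $\beta\ge0$,
\[
\mathcal R_K(\beta)\ge\frac c\rho\min\Bigl\{n,\ \beta+\Bigl(\frac{D\beta}{\log B}\Bigr)^{1/2}+A+(DA)^{1/2}+D^{1/2}(VL)^{1/4}\Bigr\}.
\]
\end{theorem}

Under these conditions and for bounded $\rho$, Corollary~\ref{corSingle}(i), capped at $n$, is therefore optimal up to a factor $(\log D)^{1/2}$ for all $\beta$. In the following cases more can be said.

\begin{corollary}\label{corRates}
Assume the conditions of Theorem~\ref{thmLower} and fix $\varepsilon>0$. The constants implied below depend only on $\rho$, $\varepsilon$ and $C_1$.
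\begin{enumerate}
\item[(i)] $(\log2K)^{-1/4}\min(n,\psi)\lesssim\mathcal R_K(0)\lesssim\min(n,\psi)$.
\item[(ii)] If $\beta\ge B^\varepsilon t$, then $\mathcal R_K(\beta)\asymp\min\{n,\beta+(D\beta/\log B)^{1/2}\}$.
\item[(iii)] Suppose that $n\ge D$ and that an estimator in $\cZ_K$ satisfies $E[R]\le C_1\beta_K+r$ for all densities, with $C_1\ge1$. Then $r\gtrsim D/\log B$. If also $D\ge B^\varepsilon A$, the remainder in Corollary~\ref{corSingle}(iii) is thus of optimal order.
\end{enumerate}
\end{corollary}

In particular, for bounded $K$ and $\rho$, we have $\mathcal R_K(0)/n\to0$ if and only if the average size $n/L$ is much larger than $1+(B/L)^{2/3}$. Statement (iii) explains why an oracle inequality that is linear in the bias cannot reveal this threshold.

\subsection{Maximum likelihood estimation}

Consider the two-component estimator of \citet{DerLeP2017}. It maximizes
\[
\sum_{l=1}^L\log\Bigl\{\sum_{k=1}^2\pi_k\prod_{i=1}^{n_l}f_k(X_l^i)\Bigr\}
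\]
up to an error $\eta$, over all proportions $\pi$ and all densities $f_k\ge\epsilon$. It then assigns each vector to a component of largest posterior probability. Denote the resulting partition by $\widehat z^{\,\mathrm{ML}}$.

\begin{theorem}\label{thmMLE}
There are absolute constants $c,C_0>0$ with the following property. Suppose that all sizes are equal, $L\ge C_0$ and $\min(n,B)\ge C_0L$. Let $0\le\epsilon\le\min\{1/n,1/(2B)\}$ and $0\le\eta\le L$. Then there are densities $s_l$ taking exactly two values such that
\[
\Proba\bigl\{R(\widehat z^{\,\mathrm{ML}})\ge c\min(n,B)\bigr\}\ge\tfrac12\qquad\text{and}\qquad\beta_1\ge c\min(n,B).
\]
\end{theorem}

No calibration of the penalty repairs this. With probability at least $1/2$, the selected model either has too many components or gives an inertia of order $\min(n,B)$. The reason is that any balanced split gains a log-likelihood of this order by fitting rare words. That gain exceeds the evidence for a small but clearly distinct cluster.

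\section{Discussion}

The partition of categorical vectors can be estimated at a cost well below the dimension of the mixture, without assuming that a mixture holds. Under the conditions of Theorem~\ref{thmLower}, with $n\ge D\ge A$ and up to logarithmic factors, this cost is $D^{3/4}A^{1/4}$ for exact clusters. It grows like $(D\beta)^{1/2}$ once the bias exceeds $(DA)^{1/2}$, and it reaches $D$ only when the bias itself does.

Some limits should be stated. Our estimators search over all partitions and the constants are large, so the results describe what is statistically possible and do not provide a practical algorithm. The loss is a Hellinger loss for the partition, and we claim no bound on the Kullback--Leibler risk of estimated densities. The upper bounds hold for all sizes, but the lower bound matches them only for comparable sizes. Finally, a factor $(\log2K)^{1/4}$ remains for $\beta\le t$, and a factor at most $(\log D)^{1/2}$ remains in the window $t\le\beta\le B^\varepsilon t$.

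\appendix
\section{Supplementary material}

\subsection{Preliminary}

For a cluster $S$, let $s_S=\sum_{l\in S}\nu_ls_l/\nu_S$. If $W\ge0$ is a random variable and $a=(EW^2)^{1/2}$, then $E(W-a)^2=2a(a-EW)\le2\,\mathrm{var}(W)$. Applying this to each coordinate of $\sqrt{s_l}$ gives
\begin{equation}\label{pooled}
\sum_{S\in z}\sum_{l\in S}n_lh^2(s_l,s_S)\le2R(z).
\end{equation}

In the \emph{Poisson model}, the vectors are extended to infinite sequences and the variables $P_l$ of Section~\ref{secEstimator} are not conditioned. The number of words of vector $l$ that equal $b$, have a given colour and have a mark in an interval $I$ is then Poisson with mean $\nu_ls_l(b)|I|$. These counts are independent across vectors, categories, colours and disjoint intervals. By Markov's inequality, $P_l\le n_l$ with probability at least $1/2$. Hence
\begin{equation}\label{transfer}
\text{the actual probability of an event is at most $2^L$ times its probability in the Poisson model.}
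\end{equation}

\begin{lemma}[\citealp{Fin1992}]\label{finner}
Let $(W_j)$ be finitely many independent variables. For $a$ in a finite set, let $F_a$ be a bounded positive function of $(W_j)_{j\in J_a}$ and let $\gamma_a\ge0$. If $\sum_{a:\,j\in J_a}\gamma_a\le1$ for every $j$, then $E\prod_aF_a^{\gamma_a}\le\prod_a(EF_a)^{\gamma_a}$.
\end{lemma}

The next lemma describes the score of one word. Put $H=16e^\tau$ and, for $p>0$,
\[
G(p)=1-e^{-p}\,\frac{\sin\sqrt{\tau p}}{\sqrt{\tau p}} .
\]
Since $1-(\sin x)/x\ge\min(1,x^2)/7$ for $x>0$, we have
\begin{equation}\label{Gbounds}
\min(1,\tau p)/7\le G(p)\le2 .
\end{equation}

\begin{lemma}\label{oneword}
Let $Y,Y'$ be independent Poisson variables whose means have sum $p>0$ and difference $d$. Write $\varphi=\varphi(Y,Y')$. Then $|\varphi|\le H/8$ and $\mu=E\varphi=dG(p)/p$. For all real $a_1$ and all $0\le a_2\le1/(4H^2)$,
\[
\log E\exp(-a_1\varphi+a_2p\varphi^2)\le-a_1\mu+2a_2p\mu^2+\frac{2H^2a_1^2}p+2a_2H^2\min(1,p).
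\]
\end{lemma}

\begin{proof}
As $(2j+1)!/(j!)^2\ge4^j$, we have $|g(j)|\le e^\tau4^{-j}$. Hence $|\varphi|\le2e^\tau=H/8$. Let $N=Y+Y'$ and $\theta=d/p$. Given $N\ge1$, the ratio $\widehat\theta=(Y-Y')/N$ is the average of $N$ independent signs of mean $\theta$. Moreover $g(0)=1$ and $Eg(N)=e^{-p}\sum_j(-\tau p)^j/(2j+1)!=1-G(p)$. This gives $\mu=\theta G(p)$.

Let $W=\sqrt p\,(\varphi-\mu)/H$. We claim that
\begin{equation}\label{orlicz}
\log Ee^{W^2}\le\min(1,p).
\end{equation}
We always have $W^2\le p/16$, which gives the bound $p$. The event $\{N<p/2\}$ has probability at most $e^{-p/8}$, so it contributes at most $1$ to $Ee^{W^2}$. On its complement,
\[
\varphi-\mu=(\widehat\theta-\theta)\{1-g(N)\}+\theta\{Eg(N)-g(N)\},
\]
with $\sqrt p\,|Eg(N)|\le\sqrt p\,e^{-p}\le1$ and $\sqrt p\,|g(N)|\le e^\tau\sqrt p\,2^{-p}\le e^\tau$. There we have $|W|\le(\sqrt{2N}\,|\widehat\theta-\theta|+1)/8$, so $W^2\le N(\widehat\theta-\theta)^2/16+1/32$. By Hoeffding's lemma, $\sqrt N(\widehat\theta-\theta)$ is sub-Gaussian with variance factor $1$ given $N$. Therefore $E[\exp\{N(\widehat\theta-\theta)^2/16\}\mid N]\le(7/8)^{-1/2}$. Altogether $Ee^{W^2}\le1+e^{1/32}(7/8)^{-1/2}<e$, which proves \eqref{orlicz}.

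Since $EW=0$, it follows that $Ee^{aW}\le e^{a^2}$ for all real $a$. Indeed, use $e^x\le x+e^{x^2}$ if $|a|\le1$, and $aW\le(a^2+W^2)/2$ otherwise, and then Jensen's inequality. Finally,
\[
-a_1\varphi+a_2p\varphi^2\le-a_1\mu+2a_2p\mu^2-a_1Hp^{-1/2}W+2a_2H^2W^2 .
\]
Separate the last two terms by the Cauchy--Schwarz inequality. The first contributes at most $2H^2a_1^2/p$ to the logarithm. As $4a_2H^2\le1$, Jensen's inequality and \eqref{orlicz} show that the second contributes at most $2a_2H^2\min(1,p)$.
\end{proof}

\subsection{Single Model Risk Bound}

Fix $z,z'\in\cZ_K$. For a vector $l$, write $S\in z$ and $S'\in z'$ for the clusters that contain it. Let $M_l$, $q_l$, $q'_l$ and $w_l=w_{SS'}$ be the corresponding quantities, and let $\alpha_l=\nu_l/M_l$. For each pair $(l,b)$ define
\begin{gather*}
p=M_l\{s_S(b)+s_{S'}(b)\},\qquad d=M_l\{s_S(b)-s_{S'}(b)\},\qquad\sigma=d^2G(p)/p,\\
\Delta=M_l\{s_l(b)-s_S(b)\},\qquad\delta=M_l\bigl\{\sqrt{s_l(b)}-\sqrt{s_S(b)}\bigr\}^2,\qquad\omega=1+M_ls_l(b)/p .
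\end{gather*}
We omit the indices $(l,b)$ of these six quantities. Pairs with $p=0$ also have $s_l(b)=0$ and are left out of all sums. The test $T$ is sensitive to
\[
\Sigma(z,z')=\sum_{l,b}\alpha_l\sigma\ \ge0 .
\]

\begin{lemma}\label{surrogate}
We have $R(z')\le4R(z)+84\,\Sigma(z,z')+45\{D\,\Sigma(z,z')/\tau\}^{1/2}$.
\end{lemma}

\begin{proof}
By the triangle inequality and \eqref{pooled},
\[
R(z')\le\sum_ln_lh^2(s_l,s_{S'})\le4R(z)+2\sum_ln_lh^2(s_S,s_{S'})\le4R(z)+12\sum_{l,b}\alpha_ld^2/p .
\]
By \eqref{Gbounds}, $d^2/p\le7\sigma$ if $\tau p\ge1$, and $d^2/p\le|d|\le(7\sigma/\tau)^{1/2}$ otherwise. Also $\sum_l\alpha_l\le\sum_l\nu_l(1/\nu_S+1/\nu_{S'})\le2K$. By the Cauchy--Schwarz inequality, $\sum_{l,b}\alpha_l\sigma^{1/2}\le(2D\Sigma)^{1/2}$, and the result follows.
\end{proof}

The following deviation inequality is the heart of the proof. For two samples, closeness tests with optimal dependence on the error probability are due to \citet{DiaEtAl2021}.

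\begin{proposition}\label{deviation}
For all $z,z'\in\cZ_K$ and $x>0$, except on an event of probability at most $2^Le^{-x}$,
\[
T(z,z')\ge\tfrac18\Sigma(z,z')-5R(z)-300H^2\{x+(Vx)^{1/2}\}.
\]
\end{proposition}

\begin{proof}
We show that in the Poisson model, for $0<\lambda\le1/(300H^2)$,
\begin{equation}\label{mgf}
\log Ee^{-\lambda T_0(z,z')}\le-\tfrac18\lambda\Sigma(z,z')+5\lambda R(z)+48\lambda^2H^2V .
\end{equation}
This suffices. Indeed, $-T_0(z',z)$ is obtained from $T_0(z,z')$ by exchanging colours $1$ and $2$, so it has the same law. By convexity, \eqref{mgf} then holds for $T(z,z')$. The proposition follows from Markov's inequality with $\lambda=H^{-2}\min\{1/300,(x/V)^{1/2}\}$ and from \eqref{transfer}.

\emph{Step 1: colour $0$.} For a cluster $S$ of either partition, let $\bar w_S=\sum_{l\in S}\nu_lw_l/\nu_S$. Then
\[
T_0(z,z')=\sum_l\langle Z_{\{l\}},u_l\rangle,\qquad u_l=w_l-(\bar w_S+\bar w_{S'})/2 .
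\]
The entries of $\lambda u_l$ lie in $[-1,1]$. Condition on colours $1$ and $2$, which determine the scores. The Poisson moment generating function gives
\[
\log E[e^{-\lambda T_0}\mid w]\le-\lambda\sum_l\nu_l\langle s_l,u_l\rangle+\lambda^2\sum_l\nu_l\langle s_l,u_l^2\rangle ,
\]
where squares are taken entrywise. The first sum equals $\sum_l\nu_l\langle w_l,s_l-(s_S+s_{S'})/2\rangle$. For the second, $u_l^2\le2w_l^2+\bar w_S^2+\bar w_{S'}^2$. By Jensen's inequality, every cluster satisfies
\[
\sum_{l\in S}\nu_l\langle s_l,\bar w_S^2\rangle=\nu_S\langle s_S,\bar w_S^2\rangle\le\sum_{l\in S}\nu_l\langle s_S,w_l^2\rangle .
\]
The second sum is thus at most $\sum_l\nu_l\langle2s_l+s_S+s_{S'},w_l^2\rangle$. We obtain
\begin{equation}\label{cond}
\log E[e^{-\lambda T_0}\mid w]\le\sum_{l,b}\frac{\alpha_l\omega}4F_{lb}\bigl(w_l(b)\bigr),\qquad F_{lb}(y)=-\frac{4\lambda}\omega\Bigl(\frac d2+\Delta\Bigr)y+8\lambda^2py^2 .
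\end{equation}

\emph{Step 2: decoupling.} The scores of different words are independent, so fix $b$. Since $\omega\le1+s_l(b)/s_S(b)$ with the convention $0/0=0$, and likewise with $S'$, every cluster $S$ of either partition satisfies
\begin{equation}\label{load}
\sum_{l\in S}\nu_l\omega\le2\nu_S .
\end{equation}
As $F_{lb}$ is convex, the part of \eqref{cond} that concerns $b$ is at most
\[
\sum_l\sum_{r\le q_l}\sum_{r'\le q_l'}\frac{\alpha_l\omega}{4q_lq'_l}\,F_{lb}\bigl\{\varphi\bigl(Y_r(b),Y'_{r'}(b)\bigr)\bigr\},
\]
where $Y_r$ and $Y'_{r'}$ are the subsamples used for the two clusters of $l$.

Cut $[0,1)$ at all the endpoints of the intervals that define the subsamples. Take as independent variables the counts of $b$ for each vector, each colour $1$ or $2$, and each piece. A variable of colour $1$ from a vector of $S\in z$ enters the term $(l,r,r')$ only if $l\in S$, and then for at most one value of $r$. Since $M_lq_l\ge\nu_S/2$, its total weight is at most
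\[
\sum_{l\in S}\frac{\alpha_l\omega}{4q_l}\le\frac1{2\nu_S}\sum_{l\in S}\nu_l\omega\le1 .
\]
The same holds for colour $2$, with the clusters of $z'$. Lemma~\ref{finner} now gives
\begin{equation}\label{decoupled}
\log Ee^{-\lambda T_0}\le\sum_{l,b}\frac{\alpha_l\omega}4\log Ee^{F_{lb}(\varphi)},
\end{equation}
where $\varphi$ is distributed as in Lemma~\ref{oneword} with the parameters $p,d$ of the pair $(l,b)$.

\emph{Step 3: one pair $(l,b)$.} By Lemma~\ref{oneword} and the identity $d\mu=\sigma$,
\[
\frac\omega4\log Ee^{F_{lb}(\varphi)}\le-\frac{\lambda\sigma}2-\lambda\Delta\mu+4\lambda^2\omega p\mu^2+8\lambda^2H^2\frac{(d/2+\Delta)^2}{\omega p}+4\lambda^2H^2\omega\min(1,p).
\]
We have $\omega p=p+M_ls_l(b)\le3p+2\delta$ and $\Delta^2\le2\delta\omega p$. By \eqref{Gbounds}, $|\mu|\le2$, $p\mu^2\le2\sigma$ and $d^2/p\le7\sigma+\min(1,p)$. Consequently,
\begin{gather*}
\omega p\mu^2\le6\sigma+8\delta,\qquad|\Delta\mu|\le12\delta+\frac{\omega p\mu^2}{24}\le\frac\sigma4+13\delta,\\
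\frac{(d/2+\Delta)^2}{\omega p}\le\frac{d^2}{2p}+4\delta\le4\sigma+4\delta+\min(1,p).
\end{gather*}
Using $\lambda H^2\le1/300$, we get
\begin{align*}
\frac\omega4\log Ee^{F_{lb}(\varphi)}&\le-\frac{\lambda\sigma}4+13\lambda\delta+33\lambda^2H^2(\sigma+\delta)+12\lambda^2H^2\omega\min(1,p)\\
&\le-\frac{\lambda\sigma}8+14\lambda\delta+12\lambda^2H^2\omega\min(1,p).
\end{align*}

\emph{Step 4: summation.} By \eqref{pooled}, $\sum_{l,b}\alpha_l\delta=\sum_l\nu_lh^2(s_l,s_S)\le R(z)/3$. By \eqref{load} and $1/M_l\le1/\nu_S+1/\nu_{S'}$, we have $\sum_l\alpha_l\omega\le4K$ for each $b$. Also $\sum_{l,b}\alpha_l\omega p=3\sum_l\nu_l\le n$. Hence $\sum_{l,b}\alpha_l\omega\min(1,p)\le4V$. Inserting these bounds in \eqref{decoupled} proves \eqref{mgf}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thmSingle}}

Let $z^\circ\in\cZ_K$ have inertia $\beta_K$, and let $y\ge0$. Apply Proposition~\ref{deviation} with $x=A+y$ to the at most $K^L$ pairs $(z^\circ,z')$. With probability at least $1-e^{-y}$, for all $z'\in\cZ_K$,
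\[
T(z^\circ,z')\ge\tfrac18\Sigma(z^\circ,z')-U,\qquad U=5\beta_K+300H^2\{x+(Vx)^{1/2}\}\le C(1+y)u .
\]
By antisymmetry, $\crit_K(z^\circ)\le U$ on this event. Therefore $T(z^\circ,\widehat z_K)\le\crit_K(\widehat z_K)\le U$, and so $\Sigma(z^\circ,\widehat z_K)\le16U$. Lemma~\ref{surrogate} yields $R(\widehat z_K)\le C(1+y)\{u+(Du/\tau)^{1/2}\}$. Integrating over $y$ concludes the proof. \qed

\subsubsection{Proof of Corollary~\ref{corSingle}}

If $A>n$, all three bounds follow from $R\le n$. Otherwise, either $A\le V$ or $D<A$, and in both cases $(DA)^{1/2}\le\psi$. Thus
\begin{equation}\label{simplify}
t+(Dt)^{1/2}\le\psi+2(DA)^{1/2}\le3\psi\qquad\text{if } A\le n .
\end{equation}
This gives (i). It also gives (ii), where $u\le2\beta+e^2t$. For (iii), use $(Du/\tau)^{1/2}\le u+D/\tau$ and put $a=1+D/A$. Then $t\le2Aa^{1/2}$, $e^{2\tau}=e^2a^{1/4}$ and $\tau\le a^{1/8}$. Hence $e^{2\tau}t\le2e^2(A+D)/\tau$. Finally $\tau\ge\frac18\log(2+D/A)$. \qed

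\subsection{Model selection theorem}

\begin{proof}[Proof of Theorem~\ref{thmSelection}]
Take $\kappa_0=5+900H^2$ with $H=16e$. Splitting a cluster does not increase the inertia, so there is a partition $z^\circ$ with exactly $K$ clusters and inertia $\beta_K\le t_K$. For each partition $z'$, apply Proposition~\ref{deviation} in $\cZ_{K'}$, where $K'=\max(K,|z'|)$, with $x=3A_{K'}$. The exceptional events have total probability at most $\sum_{K'\ge1}(2K')^{-2L}\le2^{-L}$. Outside them,
\[
T(z^\circ,z')\ge\tfrac18\Sigma(z^\circ,z')-\kappa_0t_{K'}\quad\text{for all } z'.
\]
Then $z^\circ$ is acceptable, so $\widehat K\le K$ and $\widehat z$ is acceptable. In particular $T(z^\circ,\widehat z)\le\kappa t_K$, which gives $\Sigma(z^\circ,\widehat z)\le16\kappa t_K$. Lemma~\ref{surrogate} and \eqref{simplify} give $R(\widehat z)\le C\kappa\psi_K$, and this bound is trivial if $A_K>n$. The last claim holds because $\widehat K<K$ implies $R(\widehat z)\ge\beta_{K-1}$.
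\end{proof}

\subsection{Proof of Theorem~\ref{thmLower}}

From here on, auxiliary notation is local to each proof, and $C_0$ is taken large enough.

Replace every size by $m=\max_ln_l$. This gives the statistician more data, increases $n$, and multiplies every inertia by a factor between $1$ and $\rho$. We may therefore assume that all sizes equal $m$ and that $\rho=1$. It is enough to prove $\mathcal R_K(\beta)\ge c\min(n,\cdot)$ for each term of the sum separately.

Let $B_0=\lfloor(B-1)/4\rfloor$. The dictionary contains a word $0$, pairs of words $(i,+),(i,-)$ for $i\le B_0$, and a second, disjoint copy of these pairs. For $\omega\in\{\pm1\}^{B_0}$, let $U_\omega$ be uniform on the words $(i,\omega_i)$. Then $h^2(U_\omega,U_{\omega'})$ is twice the proportion of coordinates at which $\omega$ and $\omega'$ differ. By Hoeffding's inequality, $2K$ independent uniform sign vectors satisfy
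\begin{equation}\label{code}
h^2(U_{\omega^j},U_{\omega^k})\ge1/2\quad\text{for all } j\ne k
\end{equation}
with probability at least $1-2K^2e^{-B_0/8}\ge7/8$.

\subsubsection{The term $\beta$}

Take $2K$ densities satisfying \eqref{code} and give each to at least $L/(4K)$ vectors. A centre is at squared distance less than $1/8$ from at most one of their square roots. Hence at least $K$ of them are that far from all centres, and $\beta_K\ge n/32$. Deforming this family continuously into a constant one, we find a family with $\beta_K=\min(\beta,n/32)$. Every estimator has at least this loss.

\subsubsection{The terms $A$ and $(DA)^{1/2}$}

Draw labels $\zeta_l$ uniformly in $\{1,\ldots,K\}$ and uniform sign vectors $\omega^1,\ldots,\omega^K$, all independently. For $0<\gamma\le1$, let $s_l=(1-\gamma)\delta_0+\gamma U_{\omega^{\zeta_l}}$, where $\delta_0$ is the point mass at $0$. Then $\beta_K=0$. Let $P_\zeta$ be the law of the data given the labels. Let $Q$ be their law when each vector has its own independent sign vector.

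The data with the signs erased have the same law under $P_\zeta$ and $Q$. Condition on them. Let $d_i$ be the number of vectors that contain pair $i$, and let $g_i$ be the number of distinct labels among these vectors. Under $Q$ the signs are uniform on a set of size $2^{\sum d_i}$. Under $P_\zeta$ they are uniform on a subset of size $2^{\sum g_i}$. The mutual information between labels and data is therefore
\[
I\le E\,\KL(P_\zeta,Q)=\log2\ \sum_iE(d_i-g_i).
\]
Each vector contains pair $i$ with probability at most $m\gamma/B_0$, independently of the other vectors and of the labels. Moreover, $d_i-g_i$ is at most $d_i$, and at most the number of pairs of these $d_i$ vectors that share a label. Thus $I\le\min\{n\gamma,(n\gamma)^2/(2KB_0)\}$. Choose
\[
n\gamma=\min\bigl[n,\ c\max\{A,(DA)^{1/2}\}\bigr]
\]
with $c$ so small that $I\le(L\log K)/32$.

Say that a partition \emph{fits} $\zeta$ if some labelling that is constant on its clusters agrees with $\zeta$ at $7L/8$ places or more. By the Chernoff bound, a fixed partition in $\cZ_K$ fits with probability at most $K^K2^{0.55L}K^{-7L/8}\le K^{-L/4}$. By Fano's inequality, an estimator fits with probability at most $(I+\log2)/(\frac L4\log K)\le1/4$.

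Suppose that it does not fit and that \eqref{code} holds. Label each cluster by the density whose square root is nearest to its centre. More than $L/8$ vectors are then mislabelled, and each contributes at least $m\gamma/8$ to the inertia. This happens with probability at least $5/8$, so the risk is at least $cn\gamma$.

\subsubsection{Reduction to one block}

For the two remaining terms, split the vectors into $K_0=\lfloor K/2\rfloor$ known blocks whose cardinalities differ by at most one. A generic block has $L_0\ge200$ vectors and $n_0=mL_0$ words. The products $K_0L_0$, $K_0n_0$ and $K_0B_0$ are of order $L$, $n$ and $D$.

\begin{lemma}\label{blocks}
Suppose that each block has a prior on densities supported by $0$ and the pairs $(i,\pm)$ such that:
\begin{enumerate}
\item[(a)] almost surely, the block has a partition into at most two clusters with inertia at most $\beta/K_0$;
\item[(b)] every estimator that partitions the block into at most four clusters has inertia at least $\ell$ with probability at least $2/3$.
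\end{enumerate}
Then $\mathcal R_K(\beta)\ge K_0\ell/192$.
\end{lemma}

\begin{proof}
Draw the blocks independently. Replace each density $s$ of block $j$ by $(s+U_{\omega^j})/2$, where the $U_{\omega^j}$ are fixed, live on the second copy of the pairs, and satisfy \eqref{code}. Inertias inside a block are halved, and the new data can be simulated from the old. Densities of different blocks now satisfy $h^2\ge1/4$. By (a), $\beta_K\le\beta$.

Let $\widetilde z\in\cZ_K$ be an estimator. We have $R(\widetilde z)=\sum_lr_l$, where $r_l=\frac m{2|S|}\sum_{l'\in S}h^2(s_l,s_{l'})$ for $l\in S\in\widetilde z$. Attach a cluster to a block if more than half of its members lie in that block. At most $\lfloor K/4\rfloor\le K_0/2$ blocks have four or more attached clusters; partition these arbitrarily into at most four clusters. Partition every other block into the traces of its attached clusters and the set of its remaining vectors. These partitions depend only on $\widetilde z$.

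Consider a block of the second kind. On each trace, the sum of the $r_l$ is at least half the inertia of that trace. Each remaining vector has $r_l\ge m/16$, while the set of remaining vectors has inertia at most $m$ times its cardinality. The sum of the $r_l$ over the block is thus at least $1/16$ of the inertia of its partition. By (b) and the independence of the blocks, the expected number of blocks of the second kind with inertia at least $\ell/2$ is at least $2K_0/3-K_0/2$. This proves the lemma.
\end{proof}

Both priors have the following form. There is a hidden vector $\zeta\in\{\pm1\}^{L_0}$. Each pair $i$ has an intensity $x_i\ge0$ and a pattern $v_i\in\{-1,0,1\}^{L_0}$. With $\Lambda=4n_0+\sum_ix_i$, we set
\[
s_l(0)=4n_0/\Lambda,\qquad s_l(i,\pm)=x_i(1\pm v_{il})/(2\Lambda).
\]
List the $n_0$ words of the block, and continue the list with infinitely many draws from its first density. In the \emph{auxiliary experiment}, we observe an initial segment of the list whose length is Poisson with mean $\Lambda$. Given the parameters, the counts $N_i$ of the pairs are then independent Poisson variables with means $x_i$. The count of the word $0$ is independent of them, with a fixed law. Given all counts, the positions are uniformly distributed. Given the positions, an occurrence of pair $i$ in vector $l$ has an independent sign of mean $v_{il}$.

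For a partition of the block, let $\Pi$ be the orthogonal projection of $\mathbb R^{L_0}$ onto the vectors that are constant on its clusters. Say that the partition \emph{succeeds} if $\|\Pi\zeta\|^2>L_0/2$.

\begin{lemma}\label{pairs}
Suppose that in the auxiliary experiment every estimator with at most four clusters succeeds with probability at most $1/7$. Let $\cG$ be an event on the parameters, of probability at least $1/2$, on which $\Lambda\le8n_0$ and $\sum_{i:\,v_i=\pm\zeta}x_i\ge X$. Then the prior conditioned on $\cG$ satisfies condition (b) of Lemma~\ref{blocks} with $\ell=X/32$.
\end{lemma}

\begin{proof}
The observed segment is shorter than $n_0$ with probability at most $e^{-n_0/2}$. Given $\cG$, an estimator in the original experiment therefore succeeds with probability at most $2(1/7+e^{-n_0/2})\le1/3$. If $v_i=\pm\zeta$, then $\sqrt{s_l(i,\pm)}=(x_i/\Lambda)^{1/2}(1\pm v_{il})/2$. Pair $i$ thus contributes $mx_i\|\zeta-\Pi\zeta\|^2/(2\Lambda)$ to the inertia. On $\cG$, this is at least $x_i/32$ when the estimator does not succeed.
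\end{proof}

\subsubsection{The term $D^{1/2}(VL)^{1/4}$}

We hide rare informative words among more frequent uninformative ones, a device that goes back to \citet{BatEtAl2013}. Let
\[
p=\min\Bigl(\frac14,\frac{n_0}{B_0}\Bigr),\qquad a=\min\Bigl\{\frac12,\ \frac{n_0}{B_0},\ \Bigl(\frac{pL_0}{200B_0}\Bigr)^{1/4}\Bigr\}.
\]
Draw $\zeta$ uniformly. Independently for each $i$, let $(x_i,v_i)=(1,0)$ with probability $p$, and otherwise let $(x_i,v_i)=(a,\pm\zeta)$ with a fair sign. The densities take at most two values, so (a) holds. Let $\cG$ be the event that at most $2pB_0$ pairs have $v_i=0$. It has probability at least $1/2$. On it, $\Lambda\le8n_0$ and we may take $X=aB_0/2$.

Let $P_\zeta$ be the law of the auxiliary data given $\zeta$. Let $Q$ have the same law of counts and positions, with independent fair signs. Then
\[
\frac{dP_\zeta}{dQ}=\prod_{i:\,N_i\ge2}(1-\pi_i+\pi_ir_i).
\]
Here $\pi_i=\Proba(v_i\ne0\mid N_i)$. The factor $r_i$ equals $2^{N_i-1}$ if the signs of pair $i$ all follow $\zeta$ or all follow $-\zeta$, and equals $0$ otherwise. Under $Q$ and given the counts and positions, the $r_i$ are independent, with mean $1$ and second moment $2^{N_i-1}$. Since $\Proba(N_i=j)\ge p/(e\,j!)$ and $\Proba(N_i=j,v_i\neq0)\le a^j/j!$,
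\[
E_Q\Bigl(\frac{dP_\zeta}{dQ}\Bigr)^2\le\Bigl\{1+\frac ep\sum_{j\ge2}\frac{2^{j-1}a^{2j}}{j!}\Bigr\}^{B_0}\le\exp(6B_0a^4/p)\le e^{L_0/32}.
\]
Under $Q$ the estimator is independent of $\zeta$. Success requires $(\sum_{l\in S}\zeta_l)^2>|S|L_0/8$ for one of at most four clusters $S$. By Hoeffding's inequality, this has probability at most $8e^{-L_0/16}$. By the Cauchy--Schwarz inequality, the true probability of success is at most $(8e^{-L_0/32})^{1/2}\le1/7$.

Lemmas~\ref{blocks} and~\ref{pairs} give
\[
\mathcal R_K(0)\ge c\min\{n,\ D,\ D^{1/2}(VL)^{1/4}\}.
\]
If $D<D^{1/2}(VL)^{1/4}$, then $D<L$. In that case $D^{1/2}(VL)^{1/4}\le L\le A$, a term already treated.

\subsubsection{The term $(D\beta/\log B)^{1/2}$}

We now spend the bias on false partitions that imitate the true one. The construction matches moments as in \citet{WuYan2016}. The same trade-off appears for tolerant testing in \citet{CanJaiKamLi2021}; here the matching measures are explicit. Assume $\beta>0$, and let $k=\lceil2\log B\rceil$ and
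\[
a=\min\Bigl\{\frac1{8k},\ \frac{n_0}{2B_0},\ \Bigl(\frac\beta{8kK_0B_0}\Bigr)^{1/2}\Bigr\}.
\]
Set $\gamma_0=1$ and $\gamma_j=2\binom{2k}{k+j}/\binom{2k}k$ for $1\le j\le k$. For $0\le j\le k$, put
\[
y_j=a+\frac{j^2}{8k},\qquad\pi_j=\frac14\gamma_je^{y_j}\Bigl(\frac a{y_j}\Bigr)^2 .
\]
For $j\ge1$, we have $\gamma_j=2\prod_{i=1}^j\{1-j/(k+i)\}\le2e^{-j^2/(2k)}$, so $\gamma_je^{y_j}\le2.3$. Also $a/y_j\le8ka/j^2\le1/j^2$. It follows that
\begin{equation}\label{masses}
\pi_0\ge\frac14,\qquad\sum_{j\ge0}\pi_j\le1,\qquad\sum_{j\ge1}\pi_jy_j\le8ka^2 .
\end{equation}
Let $\mu_+$ put mass $\pi_j$ at $y_j$ for even $j$, and let $\mu_-$ do so for odd $j$. Complete each to a probability by an atom at $0$. Let $P_+$ and $P_-$ be the corresponding mixtures of Poisson laws.

For $2\le N\le k+1$, the map $j\mapsto y_j^{N-2}$ is an even polynomial of degree less than $2k$. Its central difference of order $2k$ vanishes, and hence
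\begin{equation}\label{match}
P_+(N)-P_-(N)=\frac{a^2}{4N!}\sum_{j=0}^k(-1)^j\gamma_jy_j^{N-2}=0 .
\end{equation}
Since $y_j\le(k+1)/8$, both laws give mass at most $(e/8)^{k+2}\le B^{-2}$ to $\{N\ge k+2\}$.

Form an $L_0\times128$ matrix by repeating cyclically the rows of a Hadamard matrix of order $128$, and call its columns $\zeta^1,\ldots,\zeta^{128}$. Its squared operator norm is at most $128\lceil L_0/128\rceil\le2L_0$. Thus $\sum_j\|\Pi\zeta^j\|^2\le8L_0$ whenever $\Pi$ has rank at most four. A partition into at most four clusters therefore succeeds for at most $16$ of the columns.

Draw $J$ uniformly in $\{1,\ldots,128\}$ and let $\zeta=\zeta^J$. Independently for each $i$, draw a uniform type $J_i$ and set $v_i=\pm\zeta^{J_i}$ with a fair sign. Draw $x_i$ from $\mu_+$ if $J_i=J$, and from $\mu_-$ otherwise.

A pair that occurs once has a fair sign whatever its type. The auxiliary data can therefore be generated, without knowing $J$, from the variables $(N_i,J_i\mathbf 1_{N_i\ge2})$. The law of each such variable does not depend on $J$ on $\{N_i\le1\}$, by symmetry, nor on $\{2\le N_i\le k+1\}$, by \eqref{match}. The laws of the data under two values of $J$ are thus within $B_0/B^2\le1/B$ in total variation. Every estimator succeeds with probability at most $16/128+1/B\le1/7$.

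Let $\cG$ be the event that at least $B_0/1024$ pairs have $J_i=J$ and $x_i=a$, and that $\sum_{i:\,x_i>a}x_i\le32ka^2B_0$. By \eqref{masses} and the inequalities of Chebyshev and Markov, each requirement fails with probability at most $1/4$. On $\cG$, we have $\Lambda\le4n_0+5aB_0\le8n_0$, and we may take $X=aB_0/1024$.

Split the block according to the sign of $\zeta$. Only the pairs with $J_i\ne J$ contribute to the inertia, and these have $x_i=0$ or $x_i>a$. On $\cG$ the inertia is thus at most $(n_0/\Lambda)\,32ka^2B_0\le8ka^2B_0\le\beta/K_0$, which is (a). Lemmas~\ref{blocks} and~\ref{pairs} give
\[
\mathcal R_K(\beta)\ge c\min\{n,\ D/\log B,\ (D\beta/\log B)^{1/2}\}.
\]
If $D/\log B<(D\beta/\log B)^{1/2}$, then $(D\beta/\log B)^{1/2}<\beta$, a term already treated. This completes the proof of Theorem~\ref{thmLower}. \qed

\subsubsection{Proof of Corollary~\ref{corRates}}

Statement (i) follows from Theorem~\ref{thmLower}, Corollary~\ref{corSingle}(i) and $R\le n$. In (ii), we have $\log(2+\beta/t)\ge\varepsilon\log B$ and $\psi\le t+(Dt)^{1/2}\le\beta+(D\beta B^{-\varepsilon})^{1/2}$. Hence Corollary~\ref{corSingle}(ii) matches the lower bound. For (iii), let $c\le1$ be the constant of Theorem~\ref{thmLower} and take $\beta=\{c/(2\rho C_1)\}^2D/\log B$. Then
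\[
r\ge\frac c\rho\Bigl(\frac{D\beta}{\log B}\Bigr)^{1/2}-C_1\beta=\frac{c^2}{4\rho^2C_1}\,\frac D{\log B}.
\]
If $D\ge B^\varepsilon A$, then $A+D/\log(2+D/A)\lesssim D/\log B$. \qed

\subsection{Proof of Theorem~\ref{thmMLE}}

Let $m=n/L$, $B'=\min(n,B-2)$ and $\gamma=B'/n$. Single out two words $0$ and $1$, and let $U$ be uniform on $B'$ other words, called rare. Let $p\le1/4$ be an absolute constant chosen below, before $C_0$. Give the density $(1-\gamma)\delta_0+\gamma\delta_1$ to a minority of $\lfloor pL\rfloor$ vectors, and $(1-\gamma)\delta_0+\gamma U$ to the others.

A cluster with $i$ minority and $j$ majority vectors has inertia $2m\gamma ij/(i+j)$, which is at least $m\gamma i$ if $j\ge i$. Hence every partition whose clusters all have more than $2pL$ members has inertia at least $m\gamma\lfloor pL\rfloor\ge pB'/2$. This proves the bound on $\beta_1$. It remains to show that $\widehat z^{\,\mathrm{ML}}$ is such a partition with probability at least $1/2$.

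For $z\in\cZ_2$, let $\mathcal L(z)$ be the maximum of $\sum_{S\in z}\sum_{l\in S}\sum_i\log f_S(X_l^i)$ over densities $f_S\ge\epsilon$. Let $\Gamma(z)$ be $\mathcal L(z)$ minus its value at the partition with one cluster. The log-likelihood of the fitted mixture is at most $\mathcal L(\widehat z^{\,\mathrm{ML}})+L\log2$. With equal proportions, the mixture log-likelihood can reach $\mathcal L(z)-L\log2$ for every $z$. Therefore
\begin{equation}\label{classif}
\Gamma(\widehat z^{\,\mathrm{ML}})\ge\max_{z\in\cZ_2}\Gamma(z)-3L .
\end{equation}

\emph{A balanced split gains much.} Fix a partition $\{S_1,S_2\}$ with at least $L/4$ majority vectors in each cluster. A given rare word has independent binomial counts in $S_1$ and $S_2$, with between $n/4$ and $n$ trials of probability $1/n$. These counts equal $(4,0)$ with probability at least an absolute constant $c_1>0$, which does not depend on $p$. The same holds for $(0,4)$.

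Resampling one draw changes the number of rare words of either kind by at most $2$, and does so with probability at most $2\gamma$. By the Efron--Stein inequality, each number has variance at most $4B'$. With probability at least $0.9$, both are therefore at least $c_1B'/2$.

Let $N_b$ be the total count of word $b$. The maximizer for one cluster is $f(b)=\max(\epsilon,N_b/\theta)$, for a normalizing constant $\theta$. As $1\le B\epsilon+n/\theta$, we have $\theta\le2n$. All words with $N_b=4$ thus have the same value $f(b)=4/\theta\ge2\epsilon$. Match as many words of the two kinds as possible in couples. In each cluster, multiply $f$ by $3/2$ on the member of each couple that occurs there, and by $1/2$ on the other. This gives two admissible densities and gains $8\log(3/2)$ per couple. Hence $\max_z\Gamma(z)\ge c_1B'$.

\emph{An unbalanced split gains little.} Let $z=\{S_1,S_2\}$ with $1\le|S_1|\le2pL$, and put $q_k=|S_k|/L$. Let $m_l$ be the number of words of $X_l$ different from $0$; it is binomial with parameters $m$ and $\gamma$. Put $r_k=\sum_{l\in S_k}m_l$ and $r=r_1+r_2$.

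For admissible $f_1,f_2$, the density $f=q_1f_1+q_2f_2$ is admissible, and $(q_kf_k(b)/f(b))_k$ is a probability vector whenever $f(b)>0$. Use $f_k(b)/f(b)\le1/q_k$ for $b\ne0$, and Gibbs' inequality for $b=0$. This gives
\begin{align*}
\Gamma(z)&\le\sum_kr_k\log\frac1{q_k}+\sum_k(nq_k-r_k)\log\frac{nq_k-r_k}{q_k(n-r)}\\
&=r\,\mathrm{ent}\Bigl(\frac{r_1}r\Bigr)+\sum_knq_k\,\mathrm{kl}\Bigl(\frac{r_k}{nq_k},\frac rn\Bigr),
\end{align*}
where $\mathrm{ent}$ and $\mathrm{kl}$ are the entropy and the divergence of Bernoulli laws. Replacing $r/n$ by $\gamma$ can only increase the last sum. By convexity, that sum is then at most $W=\sum_lm\,\mathrm{kl}(m_l/m,\gamma)$. Bounding $\mathrm{kl}$ by the chi-square divergence gives $EW\le L$.

The variable $W'=\sum_l|m_l-m\gamma|$ has mean at most $(LB')^{1/2}$. With probability at least $0.8$, we thus have $W\le10L$ and $W'\le10(LB')^{1/2}\le pB'$. On this event, $r\le2B'$ and $r_1\le3pB'$ for all such $z$ at once. Since $\mathrm{ent}(x)\le2\sqrt x$, we get $\Gamma(z)\le5\sqrt p\,B'+10L$.

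Choose $p$ such that $5\sqrt p\le c_1/2$, and then $C_0$ such that $c_1B'/2>13L$. With probability at least $0.7$, inequality \eqref{classif} excludes every unbalanced split, as well as the partition with one cluster, for which $\Gamma=0$. Both clusters of $\widehat z^{\,\mathrm{ML}}$ then have more than $2pL$ members, which concludes the proof. \qed

\end{document}
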